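# ON COPOSITIVE Q-MATRICES

Claude

*Autonomous unpublished manuscript*

Pang [13] proved that an L-matrix is a Q-matrix exactly when it is an $R_0$-matrix, and asked whether this extends to semi-monotone matrices. Counterexamples are known, even copositive ones. We show that the copositive case contains the general problem. Every real matrix $A$ of order $n$ yields a copositive matrix of order $13n+2$ which is a Q-matrix if and only if $A$ is, and whose homogeneous problem has a solution set depending only on $n$. Recognizing Q-matrices is $\Pi_2^p$-complete among the rational matrices $M$ for which $M+M^T$ has nonnegative entries. On the other hand, a copositive matrix is an interior point of the class $Q$ if and only if it is an $R_0$-matrix. This last statement fails for semi-monotone matrices of order four.

*Key words:* Copositive Matrices, Q-Matrices, Degree Theory, Computational Complexity, Linear Complementarity Problem.

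## 1. Introduction

Given a real square matrix $M$ and a vector $q$, the linear complementarity problem $(q,M)$ asks for a vector $x$ with
$$x\ge 0,\qquad q+Mx\ge 0,\qquad x^T(q+Mx)=0 .$$
Let $K(M)$ be the set of all $q$ for which a solution exists. We write $M\in Q$, and call $M$ a *Q-matrix*, if $K(M)$ is the whole space. Aganagic and Cottle [1] characterized the Q-matrices with nonnegative principal minors. Pang [13] carried their result over to Eaves's class $L$ [4], which contains the copositive-plus matrices.

**Theorem** (Pang). *For $M\in L$, these conditions are equivalent:*

(A) $M\in Q$,
(B) $M\in R$,
(C) $M\in R_0$,
(D) $M\in S$.

In this statement, $M\in R_0$ means that the homogeneous problem $(0,M)$ has only the zero solution. The condition $M\in R$ means that the same is true of $(te,M)$ for every $t\ge0$, where $e$ is the vector of ones. Karamardian [8] proved that $R\subseteq Q$. Finally, $M\in S$ means that $Mx>0$ for some $x\ge0$.

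A matrix $M$ is *copositive* if $x^TMx\ge0$ for all $x\geq 0$. It is *semi-monotone* if each nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$. Copositive matrices are semi-monotone, and semi-monotone $R_0$-matrices belong to $R$ [13, Lemma 1]. Pang raised the conjecture that semi-monotone Q-matrices belong to $R_0$, and he obtained several restrictions on the solutions of their homogeneous problems.

The conjecture holds for symmetric matrices (Gowda [6]) and for orders up to three [14]. Jeter and Pye [7] refuted it in general. Murthy, Parthasarathy and Ravindran gave a copositive counterexample [10], as well as further hypotheses under which the conjecture is true [11]. These results leave open what should replace condition (C). For arbitrary matrices there are finite tests for membership in $Q$ (see [5, 12]), but none of comparable simplicity.

This paper shows that copositivity does not make the question any easier. We reduce the Q-property of an arbitrary matrix to that of a copositive matrix whose homogeneous solutions are fixed in advance (Theorem 4 and Corollary 5). We also determine the complexity of the copositive case (Theorem 7). We then show that Pang's criterion is correct for copositive matrices if the Q-property is required to survive small perturbations (Theorem 9), and that this repair does not extend to semi-monotone matrices (Proposition 10).

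## 2. Main results

We first fix notation. Inequalities between matrices are entrywise. The unit vectors are $e_j$, and $z^+=\max(z,0)$, $z^-=z^+-z$. The cone generated by the columns of $B$ is $\operatorname{pos}B$. A *complementary matrix* of $A$ is a square matrix whose $j$-th column is $e_j$ or $-Ae_j$ for each $j$. The set $K(A)$ is the union of the cones $\operatorname{pos}B$ over these matrices, so it is closed. We use the elementary properties of the Brouwer degree; see [3, Chapter 6] for their role in complementarity theory.

For semi-monotone matrices the reduction is short, and it explains why the conjecture had to fail.

**Proposition 1.** *Let $A$ be any real square matrix, and choose $\rho>0$ with $A+\rho ee^T>0$. Then*
$$\hat A=\begin{pmatrix}0&0&1\\ -\rho e&A+\rho ee^T&\rho e\\ -1&e^T&1\end{pmatrix}$$
*is semi-monotone. Moreover, $\hat A\in Q$ if and only if $A\in Q$, and $\hat A\in R_0$ if and only if $A\in R$.*

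**Proof.** The first row is nonnegative, and deleting the first row and column leaves a positive matrix. Hence $\hat A$ is semi-monotone. With variables $(t,x,y)$ and constant vector $(q_1,q,q_2)$, the slacks are
$$w_1=q_1+y,\qquad w=q+Ax+\rho(w_2-q_2)e,\qquad w_2=q_2-t+e^Tx+y .$$
If $q_1\ge0$, there is a solution with $t=0$, because positive matrices lie in $R$. If $q_1<0$, every solution has $y>0$ and $w_2=0$, so $x$ solves $(q-\rho q_2e,A)$. Any such $x$ extends to a solution through $t=(e^Tx+q_2-q_1)^+$ and $y=t-e^Tx-q_2$. This proves the first equivalence.

A nonzero solution of $(0,\hat A)$ has $t>0$, hence $y=0$ and $e^Tx\ge t$. Its component $x$ is then a nonzero solution of $(\rho w_2e,A)$. Conversely, let $x\ne0$ solve $(se,A)$ with $s\ge0$. For $x_i>0$ we have $s=-(Ax)_i<\rho e^Tx$. Thus $(e^Tx-s/\rho,\,x,\,0)$ is a nonzero solution of $(0,\hat A)$. ∎

Pang's conjecture for order $n+2$ would therefore imply $Q=R$ for all matrices of order $n$.

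The matrix $\hat A$ is not copositive, and the copositive case needs a different idea. We start from a copositive problem that is unsolvable on one simplicial cone. We then add variables that cover parts of this cone, each part with positive degree. The construction uses polyhedra with labelled inequalities, a device that goes back to Lemke and Howson [9] and Scarf [15].

Let $2\le k\le l$, and suppose that we are given

- an $l\times k$ matrix $E$ whose first $k$ rows form the identity;
- a $k\times l$ matrix $\Gamma$ whose first $k$ columns form the identity, with $e^T\Gamma=e^T$;
- a vector $b\in\mathbb R^l$ with $b_j=0$ for $j\le k$ and $b_j>0$ for $j>k$.

For an index set $\sigma$, let $E_\sigma$ consist of the corresponding rows and $\Gamma_\sigma$ of the corresponding columns. The polyhedron $X=\{u:Eu+b\ge0\}$ lies in $\mathbb R^k_+$ and has the origin as a vertex. For a vertex $v$, put $\sigma(v)=\{j:(Ev+b)_j=0\}$. Call $v$ *essential* if $v\ne0$ and $\Gamma_{\sigma(v)}$ has rank $k$. We impose two conditions.

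(i) If $u\ne0$, $Eu\ge0$ and $\sigma=\{j:(Eu)_j=0\}$, then $\Gamma_\sigma$ has rank less than $k$.

(ii) If $v$ is essential and $\sigma=\sigma(v)$, then $|\sigma|=k$ and $\det(\Gamma_\sigma E_\sigma)<0$.

Define the $k\times k$ matrices $H=2ee^T-(2k-1)I$ and $G_0=I+\rho ee^T$. Direct calculation gives
$$H^{-1}=\frac{2ee^T-I}{2k-1}>0,\qquad e^TH=e^T,\qquad \det(-H)<0. \tag{1}$$
Put
$$C=EH,\qquad G=G_0\Gamma,\qquad M=\begin{pmatrix}0&G\\ C&I\end{pmatrix}. \tag{2}$$
Each entry of $G$ exceeds the corresponding entry of $\Gamma$ by $\rho$. We take $\rho>0$ so large that $G>0$ and $G+C^T>0$. Then $M+M^T\ge0$, so $M$ is copositive.

**Lemma 2.** *Assume* (i) *and* (ii). *The solutions of $(0,M)$ are the vectors $(x,0)$ with $Cx\ge0$. Furthermore, $M\in Q$ if and only if*
$$\mathbb R^k_+\subseteq\bigcup_{v\ \mathrm{essential}}\operatorname{pos}\Gamma_{\sigma(v)} . \tag{3}$$

**Proof.** Write the variables as $(x,y)$ and the constant vector as $(-G_0p,r)$. The second block of conditions says that $y=(-r-Cx)^+$. The first says that $x$ and $w=G_0(\Gamma y-p)$ are nonnegative and orthogonal. Through $x=z^+$ and $w=z^-$, the solutions correspond to the zeros of
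$$F_{p,r}(z)=G(-r-Cz^+)^+-G_0p-z^- .$$

Suppose that $p=0$ and $r=0$. If $y\ne0$, then $w=Gy>0$, which forces $x=0$ and hence $y=0$. So the solutions have $y=0$, $w=0$ and $Cx\ge0$. Conversely, $Cx\ge0$ gives $Hx\ge0$, and by (1) either $x=0$ or $x>0$. This proves the first assertion.

Call $p$ *generic* if it lies in no proper subspace spanned by columns of $(\Gamma,\ G_0^{-1})$. Such vectors are dense and have no zero coordinate. Fix a generic $p$.

*Step 1: the degree does not depend on $r$.* We claim that the zeros of $F_{p,r}$ are uniformly bounded when $r$ ranges over a bounded set. Otherwise there are zeros $z^\nu$ with $\|z^\nu\|\to\infty$ whose directions converge to a zero $z\ne0$ of $F_{0,0}$. As just shown, $z>0$ and $Cz\ge0$. For large $\nu$ we thus have $w^\nu=0$ and $p=\Gamma y^\nu$, where $y^\nu$ is supported in $\{j:(Cz)_j=0\}$. By (i), applied to $u=Hz$, this contradicts genericity.

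By homotopy invariance, the degree of $F_{p,r}$ at $0$ over a sufficiently large ball is a number $\delta(p)$ independent of $r$.

*Step 2: the zeros for one choice of $r$.* Take $r=b/\theta$ with $\theta>0$ small. By homogeneity we may study $F_{\theta p,b}$ instead. Consider any of its zeros, and put $u=Hx$. Then
$$Eu+b+y\ge0,\quad\text{with equality on the support of }y. \tag{4}$$
If $y\neq0$, then $x\ne0$ because $b\ge0$. In that case $(Gy)_i=\theta(G_0p)_i$ for some $i$. Since $G>0$, we have $y=O(\theta)$, uniformly over all zeros.

*Case 1: $x$ has a zero coordinate.* By (4), $u_j\ge-y_j$ for $j\le k$. Some coordinate of $H^{-1}u$ vanishes and $H^{-1}>0$, so $u=O(\theta)$. Hence $(Eu+b)_j>0$ and $y_j=0$ for $j>k$. The first $k$ coordinates of $y$ form the vector $y'=(-Hx)^+$, and $w=G_0(y'-\theta p)$.

The off-diagonal entries of $H$ are positive. Thus $y'_j>0$ implies $x_j>0$, and therefore $w_j=0$. So $y'$ solves $(-\theta G_0p,G_0)$. This problem has exactly one solution, since $G_0$ is positive definite. Let $\alpha$ be its support. From $\theta p=y'-G_0^{-1}w$ and genericity we get $w_j>0$ for $j\notin\alpha$. Hence $x$ has support $\alpha$, and
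$$-H_{\alpha\alpha}x_\alpha=y'_\alpha. \tag{5}$$

If $p>0$, then $y'=\theta p$ has full support, so Case 1 does not occur. If $p\not>0$, then $|\alpha|<k$. The matrix $-H_{\alpha\alpha}=(2k-1)I-2ee^T$ is then positive definite with a positive inverse. The vector $x$ defined by (5) is $O(\theta)$ and satisfies $(Hx)_j=2e^Tx$ for $j\notin\alpha$. It therefore gives a zero, the only one in this case. The map is affine near this zero, with determinant
$$\det\big((G_0)_{\alpha\alpha}\big)\det(-H_{\alpha\alpha})>0 .$$
(If $\alpha$ is empty, then $z<0$ and the determinant is 1.)

*Case 2: $x>0$.* Now $\Gamma y=\theta p$. If $\sigma$ is the support of $y$, then $\Gamma_\sigma$ has rank $k$ by genericity. For each of the finitely many index sets $\sigma$, the vectors $y$ for which the system $Eu+b+y\ge0$, $(Eu+b+y)_\sigma=0$ is consistent form a closed set. As $y=O(\theta)$, it follows from (4) that, for small $\theta$, the face $\{u\in X:(Eu+b)_\sigma=0\}$ is nonempty. This face contains a vertex $v$, which must be zero or essential. In either event $|\sigma(v)|=k$, so $\sigma=\sigma(v)$.

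If $v=0$, then $Hx<0$, contrary to $e^THx=e^Tx>0$. Hence $v$ is essential, $p\in\operatorname{pos}\Gamma_\sigma$, and
$$y_\sigma=\theta\,\Gamma_\sigma^{-1}p,\qquad x=H^{-1}\big(v-E_\sigma^{-1}y_\sigma\big). \tag{6}$$

Conversely, let $v$ be essential with $p\in\operatorname{pos}\Gamma_{\sigma(v)}$, and define $y_\sigma$ and $x$ by (6). Then $y_\sigma>0$ by genericity. For small $\theta$ we have $x>0$, because $H^{-1}v>0$, and we have $(Cx+b)_j>0$ for $j\notin\sigma$. Thus (6) gives a zero. The map is affine near it, and by (1) and (ii) its determinant is
$$\det G_0\cdot\det(\Gamma_\sigma E_\sigma)\cdot\det(-H)>0 .$$

*Step 3: conclusion.* All zeros found in Step 2 have index $+1$. Their number is therefore
$$\delta(p)=\mathbf 1_{\{p\not>0\}}+\#\{v\text{ essential}:p\in\operatorname{pos}\Gamma_{\sigma(v)}\}. \tag{7}$$
If (3) holds, then $\delta(p)>0$ for every generic $p$. By Step 1, $(-G_0p,r)\in K(M)$ for all such $p$ and all $r$. Since $K(M)$ is closed, $M\in Q$. If (3) fails, some generic $p>0$ lies outside the union in (3), which is closed. For small $\theta$ the map $F_{\theta p,b}$ then has no zero, so $M\notin Q$. ∎

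We would like the cones in (3) to be the complementary cones of a given matrix $A$. The obstacle is (ii), since the determinants of the complementary matrices can have either sign. We overcome it by doubling the dimension, so that each determinant is squared. This is the familiar reason why complex linear maps preserve orientation.

**Lemma 3.** *Let $d=2n$. There are a sign $\kappa$ and a rational polytope*
$$Y=\{\zeta\in\mathbb R^d: g_j(\zeta)\ge0,\ j=1,\dots,11n\},$$
*both depending only on $n$, with the following properties. At one vertex $\zeta^*$, exactly $g_1,\dots,g_d$ vanish, and $\det(\nabla g_1,\dots,\nabla g_d)>0$. For every real matrix $A$ of order $n$, there are labels $a_j\in\mathbb R^d$ $(j>d)$ such that, for any choice of $a_1,\dots,a_d$:*

(a) *If the labels of the active inequalities at a vertex other than $\zeta^*$ span $\mathbb R^d$, then the active set $\sigma$ has $d$ elements, and $\det(a_j)_{j\in\sigma}\cdot\det(\nabla g_j)_{j\in\sigma}$ has sign $\kappa$.*

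(b) *Up to the order of their columns, the label matrices at the vertices in* (a) *are exactly the block diagonal matrices $\operatorname{diag}(B,BD)$. Here $B$ is a nonsingular complementary matrix of $A$, and $D$ is diagonal with entries $\pm1$.*

**Proof.** Let $N$ be the convex nonagon in the $(s,t)$-plane whose vertices are the origin and the points $(i,49-i^2)$, $0\le i\le7$. Describe it by affine inequalities $h_1,\dots,h_9\ge0$ in counterclockwise order, starting with $h_1=s$ and $h_2=t$. Then $\det(\nabla h_i,\nabla h_{i+1})>0$, with indices modulo 9. Also, $h_3,\dots,h_9$ are positive on $[0,1]^2$.

Let $Y$ be defined by
$$g_j(\zeta)=\zeta_j+e^T\zeta-1\ge0\qquad(j=1,\dots,d)$$
together with the $9n$ inequalities of the product $N^n$. The functions $g_1,\dots,g_d$ vanish simultaneously only at $\zeta^*=e/(d+1)$, which is interior to $N^n$. Their gradients have determinant $d+1$.

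In the $j$-th factor of $N^n$, put $a=e_j$ and $a'=-Ae_j$. Give $h_1,\dots,h_9$ the following labels in $\mathbb R^n\times\mathbb R^n$:
$$0,\quad 0,\quad (0,-a),\quad (a,0),\quad (0,a),\quad 0,\quad (0,-a'),\quad (a',0),\quad (0,a'). \tag{8}$$

Suppose that some, but not all, of $g_1,\dots,g_d$ vanish at a vertex of $Y$. This vertex lies in $[0,1]^d$, so every other active inequality is a copy of $h_1$ or $h_2$ and has label zero. The active labels therefore do not span $\mathbb R^d$.

The vertices of $Y$ at which none of $g_1,\dots,g_d$ vanishes are exactly the nonzero vertices of $N^n$. At such a vertex, two cyclically consecutive inequalities are active in each factor. List them in counterclockwise order, factor by factor. Their gradients then have positive determinant.

The labels can span only if none is zero. By (8), the pair from the $j$-th factor is then
$$\big((0,-c_j),(c_j,0)\big)\quad\text{or}\quad\big((c_j,0),(0,c_j)\big),\qquad c_j\in\{e_j,-Ae_j\},$$
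and every such choice occurs. Replacing the first pair by the second does not change a determinant. With $B=(c_1,\dots,c_n)$, the determinant of the labels is thus $\kappa(\det B)^2$, where $\kappa$ is the sign of a fixed permutation of the columns. This proves (a) and (b). ∎

Lemmas 2 and 3 together give the main result.

**Theorem 4.** *For each $n$ there is a rational $(11n+1)\times(2n+1)$ matrix $C$ with the following property. Let $A$ be a real matrix of order $n$, and let $T\subseteq\mathbb R^n$ be a cone with nonempty interior, generated by at most $2n$ vectors. Then there is a positive matrix $G$ such that*
$$M=\begin{pmatrix}0&G\\ C&I\end{pmatrix}$$
*satisfies:*

(A) *$M+M^T\ge0$, so $M$ is copositive;*

(B) *the solution set of $(0,M)$ is the nonzero cone $\{(x,0):Cx\ge0\}$;*

(C) *$M\in Q$ if and only if $T\subseteq K(A)$.*

*If $A$ and the generators of $T$ are rational, such an $M$ can be computed in polynomial time.*

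**Proof.** Take $Y$, $\kappa$ and the labels from Lemma 3, and put $k=d+1$, $l=11n+1$.

Repeat generators of $T$, if necessary, to obtain an $n\times 2n$ matrix of rank $n$. Append $n$ rows to make it nonsingular, and call the resulting columns $t_1,\dots,t_d$. After exchanging two columns if necessary, their determinant has sign $-\kappa$. Choose $\varepsilon>0$ such that
$$\varepsilon\,\|B^{-1}\|_1\,\|t_j\|_1\le1 \tag{9}$$
for every $j$ and every nonsingular complementary matrix $B$ of $A$. Set $a_j=\varepsilon t_j$ for $j\le d$.

To each inequality $g_j(\zeta)=c^T\zeta+\beta\ge0$ attach the linear form $c^T\zeta+\beta\tau$ in $(\zeta,\tau)$ and the lifted label $(a_j,1)$. Add one more form, $\tau$, with lifted label $(0,1)$, and insert it in position $k$. Let $V$ be the $l\times k$ matrix of forms and $W$ the $k\times l$ matrix of lifted labels. Their leading $k\times k$ blocks $V_0$ and $W_0$ are nonsingular. Put
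$$E=VV_0^{-1},\qquad \Gamma=W_0^{-1}W .$$
The last rows of $W$ and $W_0$ consist of ones, so $e^T\Gamma=e^T$. Let the entry of $b$ belonging to $g_j$ be $g_j(\zeta^*)$, and let the entry belonging to $\tau$ be zero.

Under the substitution $u=V_0(\zeta-\zeta^*,\tau-1)$, the polyhedron $X$ becomes
$$\{(\zeta,\tau):\tau\ge1,\ \zeta\in\tau Y\}.$$
Its vertices are the points $(\zeta,1)$ with $\zeta$ a vertex of $Y$. The active inequalities there are those of $\zeta$ together with $\tau\ge1$. The vertex $u=0$ corresponds to $\zeta^*$.

We check (i). A nonzero recession direction $(\zeta,\tau)$ has $\tau>0$, since $Y$ is bounded. The forms vanishing on it belong to inequalities that are all active at some vertex of $Y$. By Lemma 3, either there are at most $d$ of these, or their labels do not span $\mathbb R^d$. In both cases the lifted labels have rank at most $d<k$.

We check (ii). The lifted label $(0,1)$ is present at every vertex of $X$. Hence the essential vertices correspond to the vertices in Lemma 3(a), and each has $k$ active inequalities. Let $\sigma$ be the active set in $Y$ and $\tilde\sigma$ the active set in $X$. Expansion along the row and column belonging to $\tau$ gives
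$$\det(\Gamma_{\tilde\sigma}E_{\tilde\sigma})=
\frac{\det(a_j)_{j\in\sigma}\,\det(\nabla g_j)_{j\in\sigma}}{\det(a_1,\dots,a_d)\,\det(\nabla g_1,\dots,\nabla g_d)}<0,$$
because the numerator has sign $\kappa$ and the denominator has sign $-\kappa$.

Define $M$ by (2). The matrix $C=EH$ depends only on $n$, and $\{x:Cx\ge0\}$ is linearly isomorphic to the cone over $Y$. The choice of $\rho$ gives (A), and Lemma 2 gives (B).

To prove (C), multiply (3) by $W_0$ and intersect with the hyperplane on which the last coordinate is 1. By Lemma 3(b), condition (3) says that
$$\Delta=\operatorname{conv}(0,\varepsilon t_1,\dots,\varepsilon t_d)$$
is covered by the simplices spanned by $0$ and the columns of the matrices $\operatorname{diag}(B,BD)$. By (9), a point of $\Delta$ that lies in $\operatorname{pos}\operatorname{diag}(B,BD)$ has coefficient sum at most 1, so it lies in the corresponding simplex. For fixed $B$, the union of these cones over $D$ is $\operatorname{pos}B\times\mathbb R^n$. Thus (3) holds exactly when $T$ is covered by the cones $\operatorname{pos}B$ with $B$ nonsingular and complementary.

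This is equivalent to $T\subseteq K(A)$. Indeed, $T$ is the closure of its interior, and the singular complementary cones have a nowhere dense union. Lemma 2 now yields (C).

For rational data, Cramer's rule bounds all the norms $\|B^{-1}\|_1$ by a single explicit number of polynomial bit length, which provides $\varepsilon$. The remaining steps are rational linear algebra on matrices of size $O(n)$. ∎

**Corollary 5.** *For every real matrix $A$ of order $n$, there is a copositive matrix $M\notin R_0$ of order $13n+2$ such that $M\in Q$ if and only if $A\in Q$. The solutions $z$ of $(0,M)$, and their slack vectors $Mz$, depend only on $n$.*

**Proof.** In Theorem 4 take $T=\mathbb R^n$, generated by $\pm e_1,\dots,\pm e_n$. For $z=(x,0)$ we have $Mz=(0,Cx)$. ∎

**Remark.** No condition on the solutions of the homogeneous problem and their slacks can therefore characterize the copositive Q-matrices. Note also that a Q-matrix $A$ may have degree zero, because its complementary cones cancel in sign [3, Chapter 6]. In (7) there is no cancellation. After the passage from $A$ to $M$, the Q-property always follows from a degree argument.

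The freedom to choose $T$ allows us to determine the complexity of the copositive case. Recall that it is $\Pi_2^p$-complete to decide a sentence
$$\forall\,\xi_1,\dots,\xi_a\ \ \exists\,\xi_{a+1},\dots,\xi_m:\ \varphi(\xi), \tag{10}$$
where $\varphi$ is a Boolean formula in conjunctive normal form [17]. We may assume that $a\ge1$. The next lemma uses the standard encoding of a binary choice by a complementary pair, as in [2].

**Lemma 6.** *From* (10) *one can construct in polynomial time an integer matrix $A$, of some order $n$, and at most $2n$ integer vectors generating a cone $T$ with nonempty interior, such that* (10) *is true if and only if $T\subseteq K(A)$.*

**Proof.** Let $\varphi$ have $c$ clauses, and put $n=m+2a+c$. Define the $n$ coordinates of $q+Ax$ to be
$$\begin{aligned}
&s_j-x_j &&(j\le m),\\
&p_i+x_i+\eta_i,\qquad s_i-p_i-x_i+\eta_{a+i}&&(i\le a),\\
&\sum_{j:\ \xi_j\in\gamma}x_j+\sum_{j:\ \neg\xi_j\in\gamma}(s_j-x_j)-\tau+\eta_\gamma&&(\gamma\text{ a clause}).
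\end{aligned}$$
The columns of $A$ after the $m$-th are zero, and $q$ is a linear function of $(\tau,p,s,\eta)$. Let $T$ consist of the vectors $q$ obtained from
$$\|p\|_1\le\tau,\qquad s\ge\tau e,\qquad\eta\ge0 .$$
It is generated by the images of the $2a$ vectors $(1,\pm e_i,e,0)$ and of the $n$ unit vectors in $(s,\eta)$. The latter images span $\mathbb R^n$, and $n+2a\le2n$.

Suppose that (10) is true, and let $q\in T$. For $i\le a$, make $\xi_i$ true exactly when $p_i<0$, and extend this to a satisfying assignment. Put $x_j=s_j$ if $j\le m$ and $\xi_j$ is true, and $x_j=0$ otherwise. All the displayed expressions are nonnegative, and $x$ solves $(q,A)$.

Conversely, suppose that $T\subseteq K(A)$, and fix values of $\xi_1,\dots,\xi_a$. Take $\tau=1$, $s=e$ and $\eta=0$. Put $p_i=-1/a$ if $\xi_i$ is true and $p_i=1/a$ otherwise. In a solution of $(q,A)$, the first group of rows forces $x_j\in\{0,1\}$ for $j\le m$. The second group forces $x_i=\xi_i$ for $i\le a$. The third says that this assignment satisfies $\varphi$. ∎

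**Theorem 7.** *Deciding whether $M\in Q$ is $\Pi_2^p$-complete for rational matrices $M$ with $M+M^T\ge0$.*

**Proof.** Hardness follows from Lemma 6 and Theorem 4.

For membership in $\Pi_2^p$, suppose that $M\notin Q$. Consider the arrangement of all hyperplanes spanned by columns of $(I,-M)$. Each complementary cone either contains a given open cell of this arrangement or misses it. The complement of $K(M)$ is open and nonempty, so it contains an open cell. This cell is defined by inequalities $c_i^Tq>0$, where each $c_i$ has polynomial bit length. The system $c_i^Tq\ge1$ then has a solution of polynomial bit length, regardless of the number of inequalities [16, Chapter 10].

Hence $M\in Q$ if and only if, for every rational $q$ within a polynomial size bound, there is a complementary matrix $B$ with $q\in\operatorname{pos}B$. The last condition can be checked by linear programming. ∎

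**Remark.** In Pang's theorem, conditions (B) and (C) belong to co-NP, and (D) is a linear program. By Theorem 7, no test in $\Sigma_2^p$ characterizes the copositive Q-matrices unless the polynomial hierarchy collapses. This includes every polynomial-time procedure that is allowed to test matrices for membership in $R$, $R_0$ or $S$ at unit cost.

We turn to the form of the conjecture that does hold. The next argument uses a constant vector that is negative on the support of a homogeneous solution and positive elsewhere, as in [1] and [13, Theorem 8]. Other sufficient conditions for a copositive Q-matrix to lie in $R_0$ are given in [6, 11].

**Lemma 8.** *Let $M$ be copositive, and let $v$ be a solution of $(0,M)$ with $v^Tv=1$. Then $M'=M+\varepsilon(I-vv^T)$ is not a Q-matrix for any $\varepsilon>0$.*

**Proof.** Let $\alpha$ be the support of $v$. Since $v$ minimizes $x^TMx$ over $x\ge0$, the vector $(M+M^T)v$ vanishes on $\alpha$. So does $Mv$, and hence $(M^Tv)_\alpha=0$.

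Let $u$ be the indicator vector of the complement of $\alpha$, and put $q(\theta)=u-\theta v$. Suppose that $M'\in Q$. Some complementary cone of $M'$ contains $q(\theta)$ for arbitrarily small $\theta>0$, and therefore contains $q(0)$. Taking convex combinations of representations in this cone, we obtain solutions $x(\theta)$ of $(q(\theta),M')$ that depend continuously on $\theta$ in an interval $[0,\theta_1]$ with $\theta_1>0$.

For $x=x(0)$, complementarity gives
$$x^TMx+\varepsilon\,x^T(I-vv^T)x+u^Tx=0 .$$
All three terms are nonnegative, so $x(0)=tv$ for some $t\ge0$. Its slack vector $u+tMv$ is positive outside $\alpha$. Hence $x(\theta)$ is supported in $\alpha$ for small $\theta>0$. It follows that
$$v^T\big(q(\theta)+M'x(\theta)\big)=-\theta+(M^Tv)^Tx(\theta)=-\theta<0,$$
which is impossible for a nonnegative slack vector. ∎

**Theorem 9.** *For a copositive matrix $M$, these conditions are equivalent:*

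(A) *every matrix sufficiently close to $M$ belongs to $Q$,*
(B) $M\in R$,
(C) $M\in R_0$.

**Proof.** By Lemma 8, (A) implies (C). By [13, Lemma 1], (C) implies (B). Since $R\subseteq Q$, it remains to see that $R$ is open. Let $M_\nu\to M$ with $M_\nu\notin R$. Choose solutions $x^\nu$ of $(t_\nu e,M_\nu)$ with $t_\nu\ge0$ and $e^Tx^\nu=1$. The numbers $t_\nu=-(x^\nu)^TM_\nu x^\nu$ are bounded, and a limit point of $(x^\nu,t_\nu)$ shows that $M\notin R$. ∎

Copositivity cannot be weakened to semi-monotonicity in this theorem.

**Proposition 10.** *The matrix*
$$M=\begin{pmatrix}0&0&0&1\\-3&1&2&0\\-3&2&1&0\\5&-2&-2&1\end{pmatrix}$$
*is semi-monotone and is an interior point of $Q$, but it is not in $R_0$.*

**Proof.** The first row is nonnegative. If $x\ge0$ and $x_1=0$, then rows 2 and 3 of $Mx$ are nonnegative. If also $x_2=x_3=0$, then so is row 4. Thus $M$ is semi-monotone.

The problem with matrix $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and constant vector $-se$ has only the zero solution for $s\le0$. For $s>0$ its solutions are $(s,0)$, $(0,s)$ and $(s/3,s/3)$. Substitution into rows 1 and 4 gives three facts.

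- The solutions of $(0,M)$ are the nonnegative multiples of $(1,1,1,0)$, whose slack vector is $e_4$. In particular, $M\notin R_0$.
- For $q^1=e$, the only solution is zero.
- For $q^2=(-1,1,1,0)$, the solutions are $(3,8,0,1)$ and $(3,0,8,1)$. Both are nondegenerate, and the principal minors on their supports equal 1.

Put $f_M(z)=Mz^+-z^-$. The zeros of $f_M+q$ correspond to the solutions $z^+$ of $(q,M)$. Let $O$ be the orthant $\{z_1,z_2,z_3\ge0,\ z_4\le0\}$, and let $\Omega$ be its complement. The nonzero zeros of $f_M$ are interior to $O$. Hence there is a $c>0$ such that $\|f_{M'}(z)\|\ge c\|z\|$ on $\overline\Omega$ for all $M'$ near $M$.

The degree of $f_{M'}+q$ over $\Omega$ is therefore defined and locally constant for $q\notin-f_{M'}(\partial O)$. By the facts above and stability of the degree, it equals 1 near $q^1$ and 2 near $q^2$ when $M'$ is close enough to $M$.

On $O$ the map $f_{M'}$ is linear. Thus $-f_{M'}(\partial O)$ either is the boundary of a simplicial cone with nonempty interior or lies in a hyperplane. In each case the complement of this boundary or hyperplane is dense and has exactly two components. The degrees on these components must be 1 and 2. So $K(M')$ is dense, and since it is closed, $M'\in Q$. ∎

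**Remark.** Order four is the smallest possible in Proposition 10, because Pang's conjecture holds for orders up to three [14].
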